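# The Power of Implicit Abstractions: Forks, Inverted Forks, and a Causal-Graph Dichotomy for Pattern Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit abstractions were introduced into cost-optimal planning to obtain estimates that small explicit abstractions cannot provide. We examine whether they do, allowing the explicit abstractions and their action cost partition to be chosen for the evaluated state. For forks with binary roots the gain is small: on every planning task, projections onto $k$ variables recover a $1-1/k$ fraction of every heuristic built from such forks. The loss is tight within a factor of two, and for $k=2$ the best fraction is exactly $1-1/e$. We then prove a dichotomy for all subgraph-closed classes of causal graphs and every fixed domain bound of at least twelve. If in-degrees and undirected path lengths are bounded, then cost-partitioned projections of constant size yield the perfect heuristic. Otherwise, neither such projections nor potential heuristics of fixed dimension guarantee any positive fraction of it. Finally, we show that inverted forks with ternary sinks do escape the standard explicit families. On one such task with $n$ binary parents, every action cost partition over merge-and-shrink and Cartesian abstractions has value at most zero, unless some abstraction has size $2^{\Omega(\sqrt n)}$.

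## 1. Introduction

Abstraction is a principal source of admissible heuristics for cost-optimal planning. Pattern databases (Edelkamp, 2001), merge-and-shrink abstractions (Helmert, Haslum, Hoffmann, & Nissim, 2014), and Cartesian abstractions (Seipp & Helmert, 2018) are all *explicit*: their abstract spaces are enumerated, and so must be small. Katz and Domshlak (2010a) proposed *implicit* abstractions, whose spaces are exponentially large but belong to tractable fragments of optimal planning. They used two such fragments, forks with a binary root and inverted forks with a sink of bounded domain. A single fork can reflect every variable of the task, whereas a pattern database reflects only a few.

The premise of that proposal is that the larger spaces hold information that small ones cannot. The evidence for it consists of experiments and of asymptotic performance ratios, in the sense of Helmert and Mattmüller (2008), on five domains. However, many small abstractions can be combined by an optimal action cost partition (Katz & Domshlak, 2010b), and a combination can know much more than its members. Helmert and Domshlak (2009) compared several families of additive heuristics by asking whether one can match another in a given state. We are not aware of such a comparison between implicit abstractions and optimally combined explicit ones.

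In this paper we make that comparison, and find that the premise is largely false for forks and true for inverted forks. Specifically,

1. We show that on *every* planning task, the optimal cost partition over projections onto $k$ variables achieves a $1-1/k$ fraction of every additive heuristic built from forks with binary roots. The fraction does not depend on the size of the task, the number of forks, or their cost partition. It cannot be improved beyond $1-1/(2k)$, and for pairs of variables the exact answer is $1-1/e$.

2. We determine the causal graphs on which pattern databases of fixed dimension have an accuracy guarantee, for any fixed domain bound of at least twelve. A subgraph-closed class of causal graphs, cyclic or not, is of one of two kinds. If its in-degrees and undirected path lengths are bounded, then projections of constant size give the *perfect* heuristic. If not, then for every fixed dimension they can be *blind*, even with negative costs, and so can potential heuristics.

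3. We exhibit inverted forks with a ternary sink and $n$ binary parents on which any number of merge-and-shrink and Cartesian abstractions of size $2^{o(\sqrt n)}$ are blind under every action cost partition. With these heuristics, $A^*$ expands $2^{\Omega(\sqrt n)}$ states. In contrast, polynomial-size merge-and-shrink abstractions approximate inverted forks with a binary sink arbitrarily well. The same holds for polytrees of bounded depth, in-degree, and domain size.

The positive parts of the first two results share one idea. A cost partition can be read as an unbiased random reweighting of the task. If many components interact with the rest of the task in only a few relevant ways, then such a reweighting can discard almost all of them and still preserve their total contribution.

## 2. Preliminaries

A *planning task* $\Pi=\langle V,A,I,G,cost\rangle$ in the SAS$^+$ formalism has state variables $V$ with finite domains $\mathcal D(v)$, an initial state $I$, and a partial assignment $G$ as its goal. Each action $a\in A$ has partial assignments $\mathsf{pre}(a)$ and $\mathsf{eff}(a)$ as its precondition and effect, and a cost $cost(a)\ge0$. We write $\mathcal D(P)$ for the assignments to $P\subseteq V$, $S=\mathcal D(V)$ for the states, $s[P]$ for a restriction of $s$, and $s[\![a]\!]$ for the result of applying $a$ in $s$. The optimal cost of reaching the goal from $s$ is $h^*(s)$. By $A_P$ we denote the actions that affect some variable of $P$.

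- The *causal graph* has an arc $(u,v)$ if $u\ne v$ and some action affecting $v$ mentions $u$ in its precondition or effect. It is a *fork* if all arcs leave one root, and an *inverted fork* if all arcs enter one sink. It is a *polytree* if it is an orientation of a forest.

- A word $\sigma'$ *embeds* in a word $\sigma$, written $\sigma'\preceq\sigma$, if there is a nondecreasing, letter-preserving map from the positions of $\sigma'$ to those of $\sigma$. Consecutive positions may have the same image, just as consecutive actions may rely on the same value of a variable.

A function $\varphi:S\to\mathbb R$ is *consistent* if $\varphi(s)\le cost(a)+\varphi(s[\![a]\!])$ for all transitions. A *potential heuristic of dimension $k$* is a consistent function that is at most zero on goal states and is a sum of functions of at most $k$ variables each (Pommerening, Helmert, & Bonet, 2017).

## 3. Explicit and Implicit Abstractions

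A mapping $\alpha$ on $S$ induces an abstract graph. This graph has a transition $(\alpha(s),a,\alpha(s[\![a]\!]))$ for each transition of $\Pi$, and its goal states are the images of the goal states of $\Pi$. For $c:A\to\mathbb R$, let $h^\alpha(s;c)$ be the infimum of the $c$-costs of the abstract plans from $\alpha(s)$.

**Definition 1** *An abstraction $\alpha$ is*

1. *the **projection** onto a pattern $P\subseteq V$ if $\alpha(s)=s[P]$, in which case we write $h^P$ for $h^\alpha$;*
2. ***Cartesian*** *if each of its preimages is a product of subsets of the variable domains, its size being the number of abstract states;*
3. *a **merge-and-shrink** abstraction if it is computed by a binary tree with one leaf per variable, where each leaf applies a function to the value of its variable and each inner node applies a function to the values of its children. Its size is the largest number of values taken by a node.*

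The last item follows Helmert, Röger, and Sievers (2015), and allows arbitrary merging and shrinking strategies.

An *ensemble* is a finite list of pairs $\langle\alpha_i,c_i\rangle$ with $\sum_i c_i(a)\le cost(a)$ for all actions. Its *value* at $s$ is $\sum_i h^{\alpha_i}(s;c_i)$. The ensemble is *nonnegative* if all $c_i\ge0$. A *general* ensemble may use negative costs (Pommerening, Helmert, Röger, & Seipp, 2015), and we evaluate these only at solvable states. Our simulations use nonnegative ensembles, while our lower bounds hold for general ones.

Let $h_k(s)$ be the supremum of the values at $s$ of nonnegative ensembles of projections onto at most $k$ variables. This heuristic is admissible, and for fixed $k$ it is computable in polynomial time (Katz & Domshlak, 2010b). Suppose that $(P,c)$ is a random pair with finitely many outcomes such that $|P|\le k$, $c\ge0$, and $\mathbb E\,c(a)\le cost(a)$ for all $a$. Scaling each outcome by its probability gives an ensemble, and so

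$$h_k(s)\ \ge\ \mathbb E\,h^P(s;c). \tag{1}$$

We now turn to implicit abstractions.

**Definition 2** *A **decomposition** of $\Pi$ is a finite set $\mathcal A=\{\langle\Pi_i,\alpha_i\rangle\}$ of planning tasks and state mappings such that*

- *$\Pi_i$ is over a subset of $V$, the value $\alpha_i(s)[v]$ depends only on $s[v]$, and $\alpha_i$ maps goal states to goal states;*
- *each $a\in A$ has a sequence $\rho_i(a)$ of actions of $\Pi_i$ that leads from $\alpha_i(s)$ to $\alpha_i(s[\![a]\!])$ whenever $a$ is applicable in $s$; and*
- *$\sum_i cost_i(\rho_i(a))\le cost(a)$ for all $a\in A$.*

*Its heuristic is $h^{\mathcal A}(s)=\sum_i h^*_{\Pi_i}(\alpha_i(s))$.*

The acyclic causal-graph abstractions and domain abstractions of Katz and Domshlak (2010a) have these properties, as shown in the proofs of their Theorems 3 and 6. So do compositions of the two, and hence all their fork-decomposition heuristics. Our first lemma reduces questions about $h^{\mathcal A}$ to questions about the individual tasks $\Pi_i$.

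**Lemma 1 (Transfer)** *Let $\mathcal A$ be a decomposition of $\Pi$, and let a nonnegative ensemble be given for each $\Pi_i$. Then $\Pi$ has a nonnegative ensemble whose value at each $s$ is at least the sum of their values at the states $\alpha_i(s)$. Projections are replaced by projections onto the same patterns, and merge-and-shrink abstractions by merge-and-shrink abstractions of no larger size.*

**Proof:** Replace each member $\langle\beta,c'\rangle$ of the ensemble for $\Pi_i$ by $\langle\beta\circ\alpha_i,c\rangle$, where $c(a)=c'(\rho_i(a))$. These cost functions sum to at most $cost$. Each $a$-transition of $\beta\circ\alpha_i$ is matched by a path labeled $\rho_i(a)$ in the graph of $\beta$, and goal states are preserved. Hence $h^{\beta\circ\alpha_i}(s;c)\ge h^\beta(\alpha_i(s);c')$.

If $\beta$ is the projection onto $P$, then $\beta\circ\alpha_i$ depends only on $s[P]$, so the projection of $\Pi$ onto $P$ is at least as accurate. If $\beta$ is a merge-and-shrink abstraction, absorb $\alpha_i$ into its leaves and attach the missing variables as constant leaves. □

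The next lemma is a form of Carathéodory's theorem. A similar use of that theorem gives exact coresets in data analysis (Maalouf, Jubran, & Feldman, 2019). For cost partitioning it is essential that the weights also be unbiased.

**Lemma 2 (Sparsification)** *For any $x_1,\dots,x_n\in\mathbb R_{\ge0}^N$ there is a random vector $\lambda\in\mathbb R^n_{\ge0}$ with finitely many outcomes such that $\mathbb E\lambda_i\le1$ for all $i$, and every outcome has at most $N$ nonzero entries and satisfies $\sum_i\lambda_ix_i=\sum_ix_i$.*

**Proof:** Give weight zero to the zero vectors. On the remaining indices, the set $\{\lambda\ge0:\sum_i\lambda_ix_i=\sum_ix_i\}$ is a bounded polyhedron, and its vertices have at most $N$ nonzero entries. The all-ones vector belongs to it, and is therefore a convex combination of vertices. □

For lower bounds we use the easy direction of the duality between cost partitioning and operator counting (Pommerening et al., 2015). We say that $\alpha$ *admits* $y\in\mathbb R^A_{\ge0}$ at $s$ if $y$ is the sum of

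- the expected action counts of a random abstract plan from $\alpha(s)$, and
- a nonnegative combination of the action counts of abstract cycles, each passing through a state of some abstract plan from $\alpha(s)$.

**Lemma 3 (Counting)** *If all abstractions of a general ensemble admit the same $y$ at $s$, then the value of the ensemble at $s$ is at most $\sum_a y_a\,cost(a)$.*

**Proof:** If one of the cycles used for $\alpha_i$ has negative $c_i$-cost, then $h^{\alpha_i}(s;c_i)=-\infty$. Otherwise, $h^{\alpha_i}(s;c_i)$ is at most the expected cost of the random plan, which is at most $\sum_ay_ac_i(a)$. Summing over $i$ gives the claim. □

## 4. Fork Decompositions

We begin with forks, which gave the best of the heuristics evaluated by Katz and Domshlak (2010a). The following theorem places no restriction on the task $\Pi$ or on the domains of the leaves.

**Theorem 1 (Simulation of Forks)** *Let $\mathcal A$ be a decomposition of a planning task $\Pi$ into tasks with fork causal graphs and binary roots. For every state $s$ and every $k\ge2$,*

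$$h_k(s)\ge\Bigl(1-\frac1k\Bigr)h^{\mathcal A}(s),\qquad\text{and}\qquad h_2(s)\ge\Bigl(1-\frac1e\Bigr)h^{\mathcal A}(s).$$

**Proof:** By Lemma 1, we may assume that $\Pi$ itself is a fork with binary root $r$ and at least one leaf, and compare $h_k$ with $h^*$. Fix a finite $T$ with $0<T\le h^*(s)$, and scale the costs so that $T=1$. It suffices to prove both bounds with $1$ in place of $h^{\mathcal A}(s)$.

Let $f(K)$ be the least cost of taking $r$ from $s[r]$ to its goal with at least $K$ value changes. For a leaf $v$, let $g_v(K)$ be the least cost of taking $v$ to its goal when $r$ changes $K$ times, truncated at $1$. Then $f$ is nondecreasing, and each $g_v$ is nonincreasing and constant from $K=|\mathcal D(v)|$ on.

If $f(0)=\infty$, then the projection onto $\{r\}$ has infinite value. Otherwise, let $K$ range over the integers $0\le K\le\max_v|\mathcal D(v)|$ with $f(K)<\infty$. The leaves are independent once the root's sequence of values is fixed, so

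$$f(K)+\sum_v g_v(K)\ge1\qquad\text{for all }K. \tag{2}$$

Now take a set $Q$ of leaves. Multiply the costs of the root actions by $\mu\ge0$ and those of each $v\in Q$ by $\lambda_v\ge0$, and give all other actions cost zero. Considering the number of root changes in an abstract plan, we see that the projection onto $\{r\}\cup Q$ has value at least

$$\min_K\Bigl[\mu f(K)+\sum_{v\in Q}\lambda_vg_v(K)\Bigr]. \tag{3}$$

*The bound for $k$ variables.* For $1\le j\le k-1$, let $K_j$ be the largest $K$ with $f(K)<j/k$, omitting $j$ if there is none. Apply Lemma 2 to the vectors $(g_v(K_j))_j$. Let $Q$ be the support of $\lambda$, so that $|Q|\le k-1$, and let $\mu=1$.

If $f(K)\ge1-1/k$, then the bracket in Eq. 3 is at least $1-1/k$. Otherwise $(j-1)/k\le f(K)<j/k$ for some $j\le k-1$. In that case $K\le K_j$, and

$$f(K)+\sum_v\lambda_vg_v(K)\ \ge\ \frac{j-1}k+\sum_v\lambda_vg_v(K_j)\ =\ \frac{j-1}k+\sum_vg_v(K_j)\ \ge\ 1-\frac1k$$

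by Eq. 2. The first bound follows from Eq. 1.

*The bound for pairs.* Use all patterns $\{r,v\}$, each with the full cost of its leaf and a share $\mu_v$ of the root's cost. By Eq. 3, $h_2(s)$ is at least the optimum of the linear program

$$\max\sum_vz_v\quad\text{subject to}\quad z_v\le\mu_vf(K)+g_v(K)\ \text{ for all } v,K,\qquad\sum_v\mu_v\le1,\qquad\mu\ge0.$$

By duality, this optimum equals $\kappa+\sum_v\mathbb E\,g_v(K_v)$ for some $\kappa\ge0$ and some random variables $K_v$ with $\mathbb E f(K_v)\le\kappa$. We may assume $\kappa<1$.

Let $U$ be uniform on $(0,1]$, and let $\hat K$ be the largest $K$ with $f(K)\le\kappa/U$. It exists because $f(0)\le\kappa$. For $f(K)>0$, Markov's inequality gives

$$\Pr[K_v\ge K]\le\min\{1,\kappa/f(K)\}=\Pr[\hat K\ge K],$$

and for $f(K)=0$ we have $\Pr[\hat K\ge K]=1$. Since $g_v$ is nonincreasing, $\mathbb E\,g_v(K_v)\ge\mathbb E\,g_v(\hat K)$. By Eq. 2, the optimum is thus at least

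$$\kappa+\int_\kappa^1\Bigl(1-\frac\kappa u\Bigr)du=1+\kappa\ln\kappa\ \ge\ 1-\frac1e,$$

where $0\ln0=0$. □

The second argument resembles randomized threshold rounding for prize-collecting problems (Williamson & Shmoys, 2011). We show next that its constant is exact, and that the first bound has the right order.

**Theorem 2 (Tightness)** *For every $k\ge2$ and $\varepsilon>0$ there is a fork task with a binary root and $h^*(I)=1$ on which every general ensemble of projections onto at most $k$ variables has value at most $1-1/(2k)+\varepsilon$ at $I$. For $k=2$, the bound can be replaced by $1-1/e+\varepsilon$.*

**Proof:** The root $r$ has initial and goal value $0$. Raising it costs $1/n$ and lowering it is free; we call the two together a *round*. For $1\le j\le n$, leaf $v_j$ must go from $0$ to $2j$. It can *step* from $i-1$ to $i$ for free when $r=i\bmod2$. It can also *skip* to $2j$ at cost $1/n$, with no precondition. A plan with $K$ rounds must skip every leaf $v_j$ with $j>K$, so $h^*(I)=1$.

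Fix numbers $1\ge F_1\ge\dots\ge F_n\ge0$, and let

$$\kappa=\max\Bigl\{\sum_{i=1}^m(j_i-j_{i-1})F_{j_i}\ :\ 0=j_0<j_1<\dots<j_m\le n,\ \ m\le k-1\Bigr\}.$$

Let $y$ be $\kappa$ on both root actions, $F_j$ on each step of $v_j$, and $1-F_j$ on its skip.

Every projection onto at most $k$ variables admits $y$. To see this, draw $U$ uniformly from $(0,1]$. Each leaf $v_j$ in the pattern steps to its goal if $F_j\ge U$, and skips otherwise. If $r$ is in the pattern, it makes as many rounds as these leaves need, which is at most $\kappa$ in expectation. The rest of $y$ consists of rounds, which are cycles, and of actions on omitted variables, which are self-loops. All of these occur on abstract plans.

By Lemma 3, the value of the ensemble is at most $\kappa/n+\frac1n\sum_j(1-F_j)$.

Take $F_j=1-j/n$. Then $\kappa/n$ is the area of a staircase with at most $k-1$ steps under the line $1-x$. It leaves uncovered at most $k$ isosceles right triangles whose legs sum to $1$, so $\kappa/n\le\frac12-\frac1{2k}$. The value is at most $1-\frac1{2k}+\frac1{2n}$.

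For $k=2$, take $F_j=\min\{1,n/(ej)\}$ instead. Then $\kappa/n\le1/e$, and $\frac1n\sum_j(1-F_j)$ tends to $1-2/e$. □

Theorem 1 changes the reading of the known performance ratios. On Miconic, Katz and Domshlak (2010a) obtain $5/6$ for forks, against $1/2$ for additive pattern databases without cost partitioning. By Theorem 1, $h_k$ has ratio at least $\frac56(1-1/k)$ there. In any domain, pattern databases of fixed dimension come arbitrarily close to the ratio of binary-root forks, provided that their costs are partitioned optimally in each state.

## 5. Beyond Forks: A Dichotomy

It is natural to ask how far the sparsification argument reaches. Chen and Giménez (2010) classified causal graphs by the complexity of planning with unrestricted domains. We classify them by the accuracy of pattern databases with bounded domains. For a digraph $\mathcal G$, let $\Delta(\mathcal G)$ be its largest in-degree. Let $\Lambda(\mathcal G)$ be the largest number of nodes on a simple path, with arc directions ignored.

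**Theorem 3 (Perfect or Blind)**

1. *For all $\Delta$, $\Lambda$, and $d$ there is a $k$ such that $h_k=h^*$ on every task whose domains have size at most $d$ and whose causal graph $\mathcal G$ satisfies $\Delta(\mathcal G)\le\Delta$ and $\Lambda(\mathcal G)\le\Lambda$.*

2. *Let $\mathcal G$ be a digraph and $1\le k<\max\{\Delta(\mathcal G)+1,\Lambda(\mathcal G)\}$. There is a task with domains of size at most $12$, a causal graph contained in $\mathcal G$, and $h^*(I)=1$, on which every general ensemble of projections onto at most $k$ variables, and every potential heuristic of dimension $k$, has value at most $0$ at $I$.*

Hence, on a subgraph-closed class with a fixed domain bound $d\ge12$, nothing lies between the two extremes. If some fixed dimension guarantees a positive fraction of $h^*$, then some fixed dimension guarantees $h^*$ itself.

### 5.1 The Perfect Case

Call a set of variables *closed* if it contains all predecessors of its members. An action that affects a closed set mentions only variables of that set. Every variable has at most $b=\sum_{i<\Lambda}\Delta^i$ ancestors, itself included. Let $D=d^{b\Lambda}$.

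We use three standard facts about tree-depth (Nešetřil & Ossona de Mendez, 2012). A graph whose paths have at most $\Lambda$ nodes has tree-depth at most $\Lambda$. Tree-depth does not increase in subgraphs. A connected graph of tree-depth $t$ has a node whose removal leaves components of tree-depth at most $t-1$. Connectivity and tree-depth refer to the undirected causal graph throughout.

A *branch of height* $t\le\Lambda$ is a pair $(H,C)$ of disjoint sets of variables such that

- $H$ and $H\cup C$ are closed, and $|H|\le b(\Lambda-t)$;
- $C$ is nonempty, connected, and of tree-depth at most $t$.

Given a branch, pick a node of $C$ as in the third fact, and let $B$ be the set of its ancestors in $C$. Let $C_1,\dots,C_m$ be the components of $C\setminus B$. Then each $(H\cup B,C_i)$ is a branch of height $t-1$, and $A_C$ is the disjoint union of $A_B$ and the sets $A_{C_i}$.

Fix a state $s$, and let $\sigma$ be a nonempty word over $\mathcal D(H)$. For $P\subseteq C$ with $H\cup P$ closed, a *$\sigma$-plan for $P$* is a sequence of actions from $A_P$ that leads from $s[P]$ to the goal on $P$. Its actions are assigned to nondecreasing positions of $\sigma$ at which their preconditions on $H$ hold. Let $g_P(\sigma;c)$ be the least $c$-cost of such a plan, and let $g_P(\sigma)=g_P(\sigma;cost)$. Clearly $\sigma'\preceq\sigma$ implies $g_P(\sigma)\le g_P(\sigma')$.

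A $\sigma$-plan $\pi$ for $B$ defines a word $\sigma\otimes\pi$ over $\mathcal D(H\cup B)$. For each position of $\sigma$, this word pairs the letter at that position first with the current value of $B$, and then with the value of $B$ after each action assigned to the position. The sets $C_i$ affect neither $H\cup B$ nor one another, so

$$g_C(\sigma)=\min_\pi\Bigl[cost(\pi)+\sum_ig_{C_i}(\sigma\otimes\pi)\Bigr], \tag{4}$$

where $\pi$ ranges over the $\sigma$-plans for $B$. The same identity holds under other nonnegative costs. It also holds if some $C_i$ are dropped and the others are replaced by subsets $P_i$ with $H\cup B\cup P_i$ closed.

We first show that a branch can distinguish only boundedly many histories of $H$. Comparing words by their short subwords goes back to Simon (1975). Closely related shortening arguments underlie the tractability results of Bäckström, Jonsson, and Ordyniak (2018a, 2018b).

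**Lemma 4** *There are numbers $\ell_t$, depending only on $\Delta$, $\Lambda$, $d$, and $t$, such that every branch $(H,C)$ of height $t$ satisfies*

$$g_C(\sigma)=\min\{g_C(\sigma'):\sigma'\preceq\sigma,\ 1\le|\sigma'|\le\ell_t\}.$$

**Proof:** We use induction on $t$. There are no branches of height $0$, and we set $\ell_0=1$. For the step, it suffices to find a short $\sigma'\preceq\sigma$ with $g_C(\sigma')\le g_C(\sigma)$ when $g_C(\sigma)$ is finite. Let $\pi$ attain the minimum in Eq. 4, and put $\tau=\sigma\otimes\pi$ and $\ell=\ell_{t-1}$.

For each word of length at most $\ell$ that embeds in $\tau$, mark the image of one embedding. This marks at most $M=\ell(D+1)^\ell$ letters, and these cut $\pi$ into at most $M+1$ segments. Within each segment, repeatedly delete blocks of consecutive actions that return $B$ to an earlier value. Each segment keeps its first and last value of $B$, and retains fewer than $D$ actions.

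Let $\pi'$ be the resulting sequence. Let $\sigma'$ consist of the positions of $\sigma$ that carry a marked letter or an action of $\pi'$. Then $|\sigma'|\le\ell_t:=M+(M+1)D$, and $\pi'$ is a $\sigma'$-plan for $B$ that costs no more than $\pi$. The sequence of marked letters embeds in $\sigma'\otimes\pi'$, and hence so does every word of length at most $\ell$ that embeds in $\tau$. By induction, $g_{C_i}(\sigma'\otimes\pi')\le g_{C_i}(\tau)$ for all $i$. Eq. 4 now gives $g_C(\sigma')\le g_C(\sigma)$. □

**Lemma 5** *There are numbers $k_t$, depending only on $\Delta$, $\Lambda$, $d$, and $t$, with the following property. For every branch $(H,C)$ of height $t$ and every finite $T>0$, there is a random pair $(P,c)$ with finitely many outcomes and $\mathbb E\,c\le cost$ such that, in every outcome,*

- *$P\subseteq C$, $|P|\le k_t$, and $H\cup P$ is closed;*
- *$c$ is nonnegative and vanishes outside $A_P$; and*
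- *$g_P(\sigma;c)\ge\min\{g_C(\sigma),T\}$ for all $\sigma$.*

**Proof:** We again use induction, with $k_0=0$. Let $x_i(\tau)=\min\{g_{C_i}(\tau),T\}$. By Lemma 4, this value depends only on which words of length at most $\ell_{t-1}$ embed in $\tau$. Thus the functions $x_i$ can be viewed as nonnegative vectors with a common index set of size at most $N=2^{(D+1)^{\ell_{t-1}}}$.

Draw $\lambda$ for these vectors by Lemma 2. Independently, draw $(P_i,c_i)$ for each branch $(H\cup B,C_i)$ by induction. Let $P$ be the union of $B$ and of the sets $P_i$ with $\lambda_i>0$. Let $c$ equal $cost$ on $A_B$, equal $\lambda_ic_i$ on $A_{C_i}$, and be zero elsewhere.

Then $H\cup P$ is closed and $|P|\le k_t:=b+Nk_{t-1}$. Independence gives $\mathbb E\,c\le cost$. Finally, by Eq. 4,

$$g_P(\sigma;c)\ \ge\ \min_\pi\Bigl[cost(\pi)+\sum_i\lambda_ix_i(\sigma\otimes\pi)\Bigr]\ =\ \min_\pi\Bigl[cost(\pi)+\sum_ix_i(\sigma\otimes\pi)\Bigr]\ \ge\ \min\{g_C(\sigma),T\}.$$

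□

**Proof of Theorem 3(1):** Each component $C$ of the causal graph gives a branch $(\emptyset,C)$ of height $\Lambda$. Let $\sigma$ be the one-letter word consisting of the empty assignment. Then $h^*(s)=\sum_Cg_C(\sigma)$, and $g_P(\sigma;c)=h^P(s;c)$ for closed $P$. Different components have disjoint action sets, so the ensembles obtained from Lemma 5 as in Eq. 1 can be joined. For $k=k_\Lambda$ this gives $h_k(s)\ge\sum_C\min\{g_C(\sigma),T\}$. Letting $T$ grow proves the claim. □

### 5.2 The Blind Case

The construction uses parity constraints in the style of Tseitin (1968). It relies on the fact that uniformly random even and odd vectors have the same distribution on every proper subset of the coordinates.

**Proof of Theorem 3(2):** The digraph $\mathcal G$ contains an oriented tree on more than $k$ nodes that is either a path or an inverted fork. Its nodes are our variables, and we single out one of them, $z$.

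For a labeling $e$ of the arcs incident to $v$ by bits, let $out(e)$ be its restriction to the outgoing arcs, and let $par(e)$ be the sum of its bits modulo $2$. Each variable must move from *start* to *end* along a path of the form

$$start\ \to\ (1,out(e),par(e))\ \to\ m\ \to\ (2,out(e'),par(e'))\ \to\ end,$$

where the bit $m=par(e)$ is the variable's *memory*. Entering a stage-$i$ value with a given labeling requires each parent to hold a stage-$i$ value that agrees with this labeling on the connecting arc. There is one action for each suitable combination of the parents' values.

A variable other than $z$ can enter stage 2 only with $par(e')=m$. The variable $z$ can do so at cost $1$, and can also enter with $par(e')\ne m$ at cost $0$. All other actions are free. A variable with two outgoing arcs has no incoming arc, so each stage has at most four values, and each domain at most twelve.

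Every plan labels all arcs of the tree consistently in each stage. Each arc is incident to two nodes, so the parities in each stage sum to zero. The memory vector is therefore even, and $z$ must enter stage 2 with $par(e')=m$. Hence every plan costs $1$.

Conversely, every even vector is the parity vector of a labeling of the tree's arcs. Let $s_m$ be the state in which all variables hold their memory values, given by the vector $m$. For even $m$, entering stage 1 in topological order and then leaving it gives a free path $\pi_m$ from $I$ to $s_m$. Repeating the labeling in stage 2 completes a plan, so $h^*(I)=1$. For odd $m$, flipping the bit of $z$ gives an even vector, and its labeling gives a free path $\pi'_m$ from $s_m$ to the goal.

A potential heuristic $\varphi$ of dimension $k$ has the same average on the even and on the odd states $s_m$. Thus

$$\varphi(I)\le\mathbb E_{m\text{ even}}\,\varphi(s_m)=\mathbb E_{m\text{ odd}}\,\varphi(s_m)\le0.$$

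Now consider a projection that omits a variable $v$. Draw a uniformly random even $m$, and obtain $m'$ by flipping the bit of $v$. Then $\pi_m$ followed by $\pi'_{m'}$ is an abstract plan. Since $m'$ is uniform over the odd vectors, the expected action counts do not depend on $v$. They involve only free actions, so Lemma 3 bounds the value of the ensemble by $0$. □

By Lemma 1, the first part of the theorem also applies to abstractions of arbitrary tasks. Every decomposition into tasks of bounded in-degree, path length, and domain size is dominated by $h_k$ for a constant $k$. This includes the forks with bounded but nonbinary domains of Katz and Domshlak (2008).

## 6. Inverted Forks

Inverted forks fall on the blind side of Theorem 3. That alone does not establish an advantage over explicit abstractions, since merge-and-shrink can reflect all variables and can compute parities. We now give inverted forks that defeat all three families of Definition 1 at once. The construction is based on projective planes, which Gál (1997) used for lower bounds on read-once branching programs.

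**Theorem 4 (Separation)** *Let $q\ge3$ be a prime power, $n=q^2+q+1$, $t=\lfloor q/3\rfloor$, and $0\le\eta\le1/(6n)$. Call a general ensemble **small** if each of its members is a projection onto a proper subset of the variables, or a Cartesian or merge-and-shrink abstraction of size at most $2^t$.*

*There is an inverted-fork task with a ternary sink, $n$ binary parents, and $4n+2$ actions of cost $\eta$ or $1$, together with a set $S_0\ni I$ of at least $2^t$ solvable states, such that*

1. *for each $s\in S_0$ we have $h^*(s)\ge1$, while every small ensemble has value at most $5n\eta$ at $s$; and*
2. *$A^*$ expands all of $S_0$ if its estimate in each state is the value of some small ensemble.*

**Proof:** A projective plane of order $q$ has $n$ points and $n$ lines. Each point lies on $q+1$ lines, and two distinct lines meet in exactly one point. The task has a binary variable $x_p$ for each point $p$, and a sink $r$ with domain $\{0,1,2\}$. We write a state as $(Y,i)$, where $Y=\{p:x_p=1\}$ and $r=i$. The initial state is $(\emptyset,0)$ and the goal is $r=2$. The actions are

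- $set_p$ and $clear_p$, which have no precondition and assign $1$ and $0$ to $x_p$;
- $a_L$ for each line $L$, which changes $r$ from $0$ to $1$ if $L\subseteq Y$;
- $b_L$ for each line $L$, which changes $r$ from $1$ to $2$ if $L\cap Y=\emptyset$; and
- $back_1$ and $back_2$, which change $r$ from $1$ to $0$ and from $2$ to $1$.

The actions $clear_p$ cost $1$, and all others cost $\eta$. The state space is strongly connected. Let $S_0=\{(Z,0):|Z|\le t\}$. A plan from such a state applies some $a_L$ and later some $b_{L'}$. A point of $L\cap L'$ must be cleared in between, so $h^*\ge1$ on $S_0$.

Fix $s=(Z,0)\in S_0$, and let $\alpha$ be a member of a small ensemble. We claim that there are lines $L,L'$ and sets $Y,Y'$ with

$$Z\cup L\subseteq Y,\qquad L'\cap Y'=\emptyset,\qquad\alpha(Y,1)=\alpha(Y',1), \tag{5}$$

unless $\alpha$ is a projection that omits $r$.

*Projections.* Suppose that $x_p$ is omitted. At least two lines $L,L'$ through $p$ avoid $Z\setminus\{p\}$. Take $Y=Z\cup L$ and $Y'=Y\setminus\{p\}$.

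*Cartesian abstractions.* Some abstract state contains at least a $2^{-t}$ fraction of the states $(Y,1)$ with $Y\supseteq Z$. The states it contains among these form a subcube, which fixes a set $W$ of at most $t$ points outside $Z$. Since $|W\cup Z|\le q$, one of the lines through a point outside $W\cup Z$ avoids $W\cup Z$. Take this line as both $L$ and $L'$. The subcube contains a state in which all its points are set, and a state in which none is.

*Merge-and-shrink abstractions.* Choose a lowest node of the merge tree whose subtree contains more than $t$ points outside $Z$, and let $X$ be the set of these points. Then $t<|X|\le2t$. The node takes at most $2^t$ values, so it takes the same value on $(Z\cup U,1)$ and $(Z\cup U',1)$ for two distinct sets $U,U'\subseteq X$. Without loss of generality there is a point $p\in U\setminus U'$.

The set $X\cup Z$ has at most $q-1$ points other than $p$. Hence two distinct lines $L,L'$ through $p$ meet it only in $p$. Take

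$$Y=Z\cup U\cup L,\qquad Y'=Z\cup U'\cup(L\setminus\{p\}).$$

The states $(Y,1)$ and $(Y',1)$ give the chosen node the same value, and they agree on all variables outside its subtree. Thus they have the same image under $\alpha$. Moreover, $L'\cap Y'=\emptyset$ because $L\cap L'=\{p\}$. This proves the claim.

Let $y$ be $1$ on all actions $set_p$, $a_L$, and $b_L$. Let it be $n-1$ on both *back* actions and $0$ on all $clear_p$. By Eq. 5, setting the points of $Y\setminus Z$ and then applying $a_L$ and $b_{L'}$ is an abstract plan. The rest of $y$ consists of self-loops $set_p$, of the cycles $\langle a_M,back_1\rangle$ for lines $M\ne L$, and of the cycles $\langle b_M,back_2\rangle$ for $M\ne L'$. So $\alpha$ admits $y$. A projection that omits $r$ also admits $y$, using the empty plan and self-loops. Lemma 3 now bounds the value of every small ensemble by $(5n-2)\eta$.

Finally, every state of $S_0$ is reached from $I$ through $S_0$ at cost at most $t\eta$. Along such a path, cost plus estimate is at most $(t+5n)\eta<1\le h^*(I)$. Hence $A^*$ expands every state on it. □

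The task is itself an instance of the tractable fragment of Katz and Domshlak (2010a), with the sink domain size used in their experiments. A single implicit abstraction therefore gives $h^*$ in polynomial time. With $\eta=0$ the small ensembles are entirely blind, and small positive $\eta$ shows that the gap does not depend on zero-cost actions. The projections may have any size, so the theorem also covers symbolic pattern databases that omit a variable.

## 7. Back to Simulation: Merge-and-Shrink

Theorem 4 uses a large in-degree and a sink with three values. We now show that merge-and-shrink closes the gap if the sink is binary. It also does so for polytrees of bounded depth, in-degree, and domain size, whose long undirected paths can defeat pattern databases. Here the *depth* is the number of arcs on a longest directed path.

**Theorem 5 (Simulation by Merge-and-Shrink)** *Fix $\delta$, $\Delta$, and $d$. Let $\Pi$ have either*

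1. *an inverted-fork causal graph with a binary sink and arbitrary parent domains, or*
2. *a polytree causal graph of depth at most $\delta$ and in-degree at most $\Delta$, and domains of size at most $d$.*

*For every solvable state $s$ and every $\varepsilon\in(0,1)$, there is a merge-and-shrink abstraction $\alpha$ of size polynomial in $\|\Pi\|$ and $1/\varepsilon$ with $h^\alpha(s;cost)\ge(1-\varepsilon)h^*(s)$.*

**Proof:** We may assume $h^*(s)>0$. In both cases we show below that, under any nonnegative costs, some optimal plan has at most $\ell$ actions, with $\ell$ polynomial in $\|\Pi\|$. Put

$$u=\varepsilon h^*(s)/\ell,\qquad\tilde c(a)=\lfloor cost(a)/u\rfloor,\qquad R=\lceil\ell/\varepsilon\rceil,$$

and let $\tilde h$ denote optimal costs under $\tilde c$. Then $\tilde h(s)\le R$. Rounding loses less than $u$ on each action of a short $\tilde c$-optimal plan, so $u\tilde h(s)\ge(1-\varepsilon)h^*(s)$.

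Suppose that $\varphi:S\to\{0,\dots,R\}$ vanishes on goal states, is consistent for $\tilde c$, and has $\varphi(s)=\tilde h(s)$. Use $\varphi$ itself as the abstraction mapping. An abstract $a$-transition lowers $\varphi$ by at most $cost(a)/u$, so $h^\varphi(s;cost)\ge u\tilde h(s)$. It remains to find such a $\varphi$ with a small merge tree.

*Binary sinks.* Some optimal plan changes the sink $r$ at most once, and moves each parent along at most two simple paths. Thus we can take $\ell=1+2\sum_v|\mathcal D(v)|$.

For a state $x$, let $F(x)$ be the total $\tilde c$-distance of the parents from their values in $s$ to their values in $x$. Let $E(x)$ be their total distance from $x$ to the goal. Truncate both at $R$. If $s$ satisfies the goal on $r$, take $\varphi=E$. Otherwise take

$$\varphi(x)=\begin{cases}E(x),&x[r]=G[r],\\ \max\{E(x),\ \tilde h(s)-F(x)\},&\text{otherwise.}\end{cases}$$

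Consistency on parent actions follows from the triangle inequality. A sink action $a$ that achieves $G[r]$ from $x$ satisfies $\tilde h(s)\le F(x)+\tilde c(a)+E(x)$, as required. Other sink actions do not lower $\varphi$. Also $\varphi(s)=\tilde h(s)$, since $E(s)\le\tilde h(s)$. Merging the parents one at a time while keeping the two truncated sums, and merging $r$ last, computes $\varphi$ with size at most $(R+1)^2$.

*Polytrees.* All actions have a single effect. A *local plan* for $v$ is a sequence of actions that takes $v$ to its goal, ignoring preconditions on other variables. Its *trace* is the sequence of values of $v$. Its *demand* on a predecessor is the sequence of its preconditions on that predecessor. A family of local plans is *compatible* if every demand embeds in the corresponding trace.

Every plan induces a compatible family. Conversely, every compatible family can be interleaved into a plan. To do so, order the variables so that each has at most one earlier neighbor, and insert its actions as prescribed by the embedding on the arc to that neighbor.

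Local plans can be shortened in reverse topological order, in the manner of Bäckström et al. (2018b). If the successors of $v$ use at most $j$ actions each, they make at most $(d+1)^j$ different demands on $v$. Mark an embedding of each demand, and delete cycles between the marks. This leaves at most $d(j(d+1)^j+1)$ actions, and only shortens the demands of $v$. Since the depth is bounded, local plans of some constant length $J$ suffice from every state. We take $\ell=J|V|$ and $\varphi=\min\{\tilde h,R\}$.

Root each tree of the undirected forest arbitrarily. For a variable $v$ with tree parent $w$, summarize the state of its subtree by a table of least costs of compatible families on that subtree, using local plans of length at most $J$:

- if the arc is $(w,v)$, there is an entry for each possible trace of $w$, in which the demand of $v$ must embed;
- if the arc is $(v,w)$, there is an entry for each trace of $v$.

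A root has a single entry. All entries are truncated at $R$, which is compatible with sums and minima.

The table of $v$ is determined by the value of $v$, the pointwise sum of the tables of its tree children that are successors, and the at most $\Delta$ tables of its tree children that are predecessors. These can be accumulated one child at a time, and the truncated sum of the root entries is $\varphi$. Each table has at most $(d+1)^{J+1}$ entries, so the size is $(R+1)^{O(1)}$. □

Cost-optimal planning is tractable for polytrees of bounded depth and domain size (Bäckström et al., 2018b), so all these fragments can serve as implicit abstractions. Table 1 combines Theorems 3–5 into a classification of them.

| In-degree | Undirected paths | Projections of fixed dimension | Polynomial-size merge-and-shrink |
|---|---|---|---|
| bounded | bounded | perfect | within $1-\varepsilon$ |
| bounded | unbounded | can be blind | within $1-\varepsilon$ |
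| unbounded | either | can be blind | can be blind |

Table 1: Worst-case accuracy of explicit ensembles chosen for the evaluated solvable state, on subgraph-closed classes of bounded-depth polytrees with a fixed domain bound $d\ge12$.

## 8. Summary

We compared implicit abstraction heuristics with cost-partitioned explicit abstractions. Forks with binary roots are matched up to a factor $1-1/k$ by projections onto $k$ variables, on every task. The same sparsification principle yields a dichotomy: for a fixed domain bound of at least twelve, pattern databases of fixed dimension are either perfect on a subgraph-closed class of causal graphs or have no guarantee on it. Inverted forks with ternary sinks, on the other hand, cannot be approximated by proper projections, or by Cartesian or merge-and-shrink abstractions of size $2^{o(\sqrt n)}$. Among the polytree fragments of Table 1, unbounded in-degree is exactly what puts an implicit abstraction beyond the reach of these families.

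These results have limits. The simulations choose their ensembles per state, so they concern accuracy and not the speed of the databased heuristics of Katz and Domshlak (2010a). The dimension obtained in Theorem 3 grows as a tower of exponentials in $\Lambda$. For $k\ge3$, we have located the worst-case loss on forks only between $1/(2k)$ and $1/k$. Finally, Theorem 4 concerns partitions of action costs, and we leave open whether a similar separation holds when the cost of each transition may be partitioned separately.

## References

Bäckström, C., Jonsson, P., & Ordyniak, S. (2018a). Novel structural parameters for acyclic planning using tree embeddings. In *Proceedings of IJCAI*.

Bäckström, C., Jonsson, P., & Ordyniak, S. (2018b). A refined understanding of cost-optimal planning with polytree causal graphs. In *Proceedings of SoCS*.

Chen, H., & Giménez, O. (2010). Causal graphs and structurally restricted planning. *Journal of Computer and System Sciences*, *76*(7), 579–592.

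Edelkamp, S. (2001). Planning with pattern databases. In *Proceedings of ECP*.

Gál, A. (1997). A simple function that requires exponential size read-once branching programs. *Information Processing Letters*, *62*(1), 13–16.

Helmert, M., & Domshlak, C. (2009). Landmarks, critical paths and abstractions: What's the difference anyway? In *Proceedings of ICAPS*, pp. 162–169.

Helmert, M., Haslum, P., Hoffmann, J., & Nissim, R. (2014). Merge-and-shrink abstraction: A method for generating lower bounds in factored state spaces. *Journal of the ACM*, *61*(3).

Helmert, M., & Mattmüller, R. (2008). Accuracy of admissible heuristic functions in selected planning domains. In *Proceedings of AAAI*, pp. 938–943.

Helmert, M., Röger, G., & Sievers, S. (2015). On the expressive power of non-linear merge-and-shrink representations. In *Proceedings of ICAPS*.

Katz, M., & Domshlak, C. (2008). Structural patterns heuristics via fork decomposition. In *Proceedings of ICAPS*, pp. 182–189.

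Katz, M., & Domshlak, C. (2010a). Implicit abstraction heuristics. *Journal of Artificial Intelligence Research*, *39*, 51–126. arXiv:1401.3853.

Katz, M., & Domshlak, C. (2010b). Optimal admissible composition of abstraction heuristics. *Artificial Intelligence*, *174*, 767–798.

Maalouf, A., Jubran, I., & Feldman, D. (2019). Fast and accurate least-mean-squares solvers. In *Proceedings of NeurIPS*.

Nešetřil, J., & Ossona de Mendez, P. (2012). *Sparsity: Graphs, Structures, and Algorithms*. Springer.

Pommerening, F., Helmert, M., & Bonet, B. (2017). Higher-dimensional potential heuristics for optimal classical planning. In *Proceedings of AAAI*. arXiv:1909.12142.

Pommerening, F., Helmert, M., Röger, G., & Seipp, J. (2015). From non-negative to general operator cost partitioning. In *Proceedings of AAAI*.

Seipp, J., & Helmert, M. (2018). Counterexample-guided Cartesian abstraction refinement for classical planning. *Journal of Artificial Intelligence Research*, *62*, 535–577.

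Simon, I. (1975). Piecewise testable events. In *Automata Theory and Formal Languages*, pp. 214–222. Springer.

Tseitin, G. S. (1968). On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*.

Williamson, D. P., & Shmoys, D. B. (2011). *The Design of Approximation Algorithms*. Cambridge University Press.
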